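# Lost in the Noise: Distinguishable Automata under Random Substitutions, and How Much Data Recovers Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Distinguishability, a lower bound $\mu$ on the distance between the string distributions of different states, is the standard condition for learning probabilistic deterministic automata. Henter and Kleijn recovered causal states from noisy data under a next-symbol version of this condition, and suggested that learners based on the standard version might tolerate noise too. We determine how far this can go. Consider acyclic automata with at most $n$ states and letters and strings of length at most $T\le n^{1/3}$, to be learned to total variation $1/n$ under random substitutions at a known rate $\epsilon\le 1/2$. For any fixed $\mu\le 1/2$, polynomially many strings suffice if and only if $\epsilon T=O(\log n)$, a range in which no distinguishability is needed. Quasi-polynomially many strings always suffice, although our estimator is not computationally efficient. When $\epsilon$ is polynomially small in $n$ and $\epsilon T/\log n\to\infty$, the bounds match at $n^{\Theta(\log(\epsilon T/\log n))}$.

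*Keywords:* causal states, PDFA, distinguishability, substitution noise, sample complexity, population recovery

## 1. Introduction

Methods that learn finite-state models work by telling states apart. It is natural to hope that well-separated states also leave room for errors in the data. This paper examines that hope for random symbol substitutions.

Henter and Kleijn (2013) showed that their robust causal states algorithm (RCS) recovers the structure of a stationary source when disturbances are small relative to the separation between next-symbol distributions. In their experiment it succeeds at a substitution rate of 20%. They observed that algorithms for probabilistic deterministic finite automata (PDFA) use a similar separation, defined through distributions over strings (Ron et al., 1998; Clark and Thollard, 2004; Gavaldà et al., 2006). Their Section 6 suggests that these algorithms could be made noise tolerant in the same way, and leaves the matter open.

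We first show that no polynomial learner has a comparable tolerance, whatever its design. For fixed distinguishability, the amount of data needed becomes superpolynomial as soon as a string can be expected to contain more than logarithmically many errors. This happens even at noise rates tending to zero. The bound is unconditional and uses a binary alphabet.

Second, we show that distinguishable acyclic automata can be learned from quasi-polynomially many strings at every known noise rate up to $1/2$. For polynomially small rates, the two bounds agree up to logarithmic factors in $1/\mu$ in the exponent, throughout the range of the lower bound. Next-symbol separation, the kind underlying RCS, gives polynomial sample complexity at any fixed rate up to $1/2$. The two notions of distinguishability therefore behave differently under noise.

Section 2 defines the learning problem. Section 3 proves the lower bound and Section 4 the upper bounds. Section 5 gives a numerical example, Section 6 discusses earlier work, and Section 7 concludes.

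## 2. Background

### 2.1. Distinguishable automata

A finite-duration PDFA has a finite alphabet $\mathcal A$, finitely many states, and an initial state. Each state has a next-symbol distribution on $\mathcal A\cup\{\#\}$. The symbol $\#$ ends the string and is not part of it. Any other symbol, together with the current state, determines the next state.

Let $P_q$ be the distribution of the string generated from state $q$. Following Clark and Thollard (2004), the automaton is *$\mu$-distinguishable* if

$$\max_{u\in\mathcal A^*}|P_q(u)-P_{q'}(u)|\ge\mu\qquad\text{for all }q\ne q'. \tag{1}$$

For $n\ge2$ and $T\le n$, let $\mathcal P(n,T,\mu)$ be the class of acyclic $\mu$-distinguishable PDFA with at most $n$ states, at most $n$ letters, and strings of length at most $T$.

We write $\|\cdot\|$ for the $\ell_1$-norm of a signed measure, so that $d_{\rm TV}(P,P')=\frac12\|P-P'\|$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

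### 2.2. Learning from noisy strings

As in Henter and Kleijn (2013), each letter is independently replaced, with probability $\epsilon$, by a uniformly random letter. This preserves length. The image of a signed measure $f$ under the noise is written $\tilde f$.

A learner knows the alphabet and all parameters, and receives independent strings from $\tilde P$. With probability at least $2/3$, it must return a distribution within total variation $1/n$ of $P$. Let $N=N(n,T,\mu,\epsilon)$ be the least number of strings that suffices for all of $\mathcal P(n,T,\mu)$. Our bounds are expressed through

$$\lambda=\frac{\epsilon T}{\ln n}. \tag{2}$$

Upper bounds will follow from a standard reduction.

**Lemma 1.** *Consider a class of acyclic PDFA with at most $n$ states over an alphabet of at most $n$ letters. Suppose that, within the class, $d_{\rm TV}(P,P')>1/n$ implies $d_{\rm TV}(\tilde P,\tilde P')\ge\zeta$. Then $O(n^2\zeta^{-2}\ln(n/\zeta))$ noisy strings suffice for learning.*

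*Proof.* Group the automata by transition graph and by their probabilities rounded to multiples of $\zeta/(10(n+1)^2)$. Choose one member of each group. This gives $M$ candidates with $\ln M=O(n^2\ln(n/\zeta))$. By coupling symbol by symbol, some candidate is within $\zeta/10$ of the source, both before and after noise.

The minimum distance estimate (Yatracos, 1985; Devroye and Lugosi, 2001, Chapter 6) has the following guarantee. From $O(\eta^{-2}\ln 2M)$ samples it selects, with probability at least $2/3$, a candidate whose total variation distance from the sampled distribution is at most $\eta$ plus three times that of the best candidate. Apply it to the noisy candidates with $\eta=\zeta/2$. The noisy distance is then below $\zeta$, so the clean distance is at most $1/n$. □

## 3. Limitations of distinguishability

A state can satisfy (1) through a single long and likely string, such as a run of zeros. Substitutions make that string hard to tell from its neighbors. We use this to hide a sign in each of many blocks, and then multiply the signs.

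**Theorem 1.** *There are absolute constants $c,C_0>0$ such that, if $0<\mu\le1/2$, $T^3\le n$ and $\lambda\ge(C_0/\mu)^{14}$, then*

$$\ln N\ge\frac{c\,\ln n\,\ln\lambda}{\mu^2\ln^2(2/\mu)}. \tag{3}$$

*The bound already holds for deciding between two known binary automata.*

### 3.1. Hiding a sign

Put $b=1/(1-\mu)$. The following lemma is proved in Appendix A. For fixed $\mu$, the polynomial $(1-z)/2$ is enough.

**Lemma 2.** *For $0<\mu\le1/2$ there is a real polynomial $\sum_{w=0}^Wa_wz^w$ with $\sum_w|a_w|=1$ and $W\le\mu^{-3}$, divisible by $(1-z)^k$ for some $k\ge c/\mu$, such that $Z=\sum_w|a_w|b^{w+1}$ satisfies*

$$\mu\le\ln Z\le C\mu\ln^2(2/\mu).$$

Fix a block length $\ell\ge W$. For $x\in\{0,1\}^\ell$ with $|x|$ ones, define

$$\nu(x)=a_{|x|}\Big/\binom{\ell}{|x|},$$

where $a_w=0$ for $w>W$. Then $\|\nu\|=1$.

**Lemma 3.** $\|\tilde\nu\|\le\big(4W^2/(\epsilon\ell)\big)^{k/2}$.

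*Proof.* Take the noisy version of $0^\ell$ as the reference distribution. At position $i$, write the likelihood ratio of input 1 against input 0 as $1+\xi_i$. The $\xi_i$ are independent and centered, with variance $(1-\epsilon)^2/(\frac\epsilon2(1-\frac\epsilon2))\le2/\epsilon$. The density of $\tilde\nu$ is

$$\sum_x\nu(x)\prod_{i:x_i=1}(1+\xi_i)=\sum_{I\subseteq\{1,\dots,\ell\}}\binom{\ell}{|I|}^{-1}\Big(\sum_wa_w\binom w{|I|}\Big)\prod_{i\in I}\xi_i .$$

Terms with $|I|<k$ vanish by divisibility. Cauchy–Schwarz and orthogonality give

$$\|\tilde\nu\|^2\le\sum_{i=k}^{W}\Big(\frac2\epsilon\Big)^i\binom\ell i^{-1}\Big(\sum_wa_w\binom wi\Big)^2\le\sum_{i\ge k}\frac{\theta^i}{i!},\qquad\theta=\frac{2W^2}{\epsilon\ell}. \tag{4}$$

Here we used $\binom Wi/\binom\ell i\le(W/\ell)^i$ and $\binom Wi\le W^i/i!$. If $\theta\le1$, the last sum is at most $2\theta^k\le(2\theta)^k$. If $\theta>1$, the claim follows from $\|\tilde\nu\|\le1$. □

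### 3.2. Making the states distinguishable

Each block $x$ is followed by a flag, with 0 meaning *continue* and 1 meaning *exit*. We give the exits just enough weight that every state has a likely completion.

Let the *stem* of $x$ be its prefix ending at the last 1. The stem of $0^\ell$ is empty. Define

$$g(x)=\sum_{x'}|\nu(x')|\,b^{|x'|-|x|+1},$$

where the sum is over blocks $x'$ that begin with the stem of $x$. Give the word $x0$ weight $|\nu(x)|$ and the word $x1$ weight $\mu g(x)$.

The total weight of words beginning with the stem of $x$ is exactly $g(x)$. Indeed, a block $x'$ with $j$ further ones contributes $|\nu(x')|$ times

$$1+\mu(b+b^2+\dots+b^{j+1})=b^{j+1}.$$

In particular, all weights sum to $g(0^\ell)=Z$. Dividing by $Z$ gives a distribution on flagged blocks with three properties:

1. The word $x0$ has probability $|\nu(x)|/Z$.
2. After any possible prefix of length $t\le\ell$, the completion $0^{\ell-t}1$ has conditional probability at least $\mu$.
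3. The distribution of the completion depends only on $t$, the number $w$ of ones so far, and the stem length $\tau$.

Property 3 holds because $\nu(x)$ and $g(x)$ depend only on $|x|$ and the stem length of $x$.

*Proof of Theorem 1.* Set

$$J=\Big\lfloor\frac{\ln(n/3)}{\ln Z}\Big\rfloor,\qquad\ell=\Big\lfloor\frac T{2J}\Big\rfloor-1.$$

For large $C_0$, both $n$ and $T$ are large, and Lemma 2 gives

$$\frac{c\ln n}{\mu\ln^2(2/\mu)}\le J\le\frac{\ln n}\mu,\qquad\frac{\epsilon\ell}{4W^2}\ge\frac{\mu^7\lambda}{16}\ge\sqrt\lambda. \tag{5}$$

In particular $\ell\ge W$.

*The automata.* Both automata generate up to $J$ flagged blocks. They keep a sign $h$, initially $+1$. Their *block states* are the reachable tuples $(j,t,\tau,w,h)$, where $j$ is the block number. Assign distinct binary names of a common length $D$ to all tuples $(j,\tau,w,h)$ and to two endings $E_+$ and $E_-$.

After flag 1, the automaton writes the name of $(j,\tau,w,h)$ and stops. After flag 0, it multiplies $h$ by the sign of $a_w$ and proceeds to the next block. If all $J$ flags are 0, automaton $P^+$ writes the name of $E_h$, while $P^-$ writes that of $E_{-h}$. Names are written by deterministic *tail states*, one for each string that remains to be written.

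Since $J(\ell+1)\le T/2$, there are at most $T^3/4$ block states and at most $T^2$ names. We can take $D=\lceil2\log_2T\rceil\le T/2$, giving at most $4T^2$ tail states. The limits on length and size are therefore met.

*Distinguishability.* Distinct tail states generate distinct strings with certainty. The block state $(j,t,\tau,w,h)$ generates

$$u=0^{\ell-t}\,1\,\mathrm{name}(j,\tau,w,h)$$

with probability at least $\mu$. No tail state generates $u$, because it is too long. If a block state generates $u$, the final name fixes the exit block, so the length of $u$ fixes that state's $j$ and $t$. Zeros within a block leave $(\tau,w,h)$ unchanged, so the name fixes these as well. Thus no other state generates $u$, and (1) holds.

*Distances.* The automata differ only on strings that pass every block. By property 1,

$$P^+-P^-=Z^{-J}(\nu\otimes\delta_0)^{\otimes J}\otimes\big(\delta_{\mathrm{name}(E_+)}-\delta_{\mathrm{name}(E_-)}\big),$$

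where $\delta_u$ is the point mass at $u$. Noise acts independently on the factors, so

$$d_{\rm TV}(P^+,P^-)=Z^{-J}\ge\frac3n,\qquad d_{\rm TV}(\tilde P^+,\tilde P^-)\le Z^{-J}\|\tilde\nu\|^J. \tag{6}$$

A successful learner decides between the two sources with error at most $1/3$. This requires $N\,d_{\rm TV}(\tilde P^+,\tilde P^-)\ge1/3$. Lemma 3 and (5) now give $N\ge\frac13\lambda^{kJ/4}$, which implies (3). □

### 3.3. Consequences for causal states

Theorem 1 also applies to every separation condition implied by (1), such as separation in $\ell_1$-norm.

It applies to stationary sources as well. Concatenate independent strings from $P^\pm$, each followed by $\#$. The causal states of the resulting process are the states of the automaton, and each is identified by a finite word beginning with $\#$. The two processes allow different words, so their transition structures differ. A record of $N$ symbols starting just after a delimiter is a function of $N$ strings. Hence (3) bounds the record length needed to recover the structure, even if the delimiters are never corrupted.

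## 4. Robust recovery

We now bound how much noise can hide. Write

$$B=1+\frac{\ln n}{\ln(1/\epsilon)}.$$

**Theorem 2.** *For $0<\mu\le1/2$, $0<\epsilon\le1/2$ and $T\le n$,*

$$\ln N\le C\,\frac{B\ln(2B/\mu)}{\mu^2}\,\ln n\,\ln(2+\lambda). \tag{7}$$

### 4.1. Predicting with few mistakes

A *predictor* maps each prefix to a guess in $\mathcal A\cup\{\#\}$ for the next symbol. Let $m(x)$ be the number of letters of $x$ that it guesses wrongly. Distinguishability enters the proof only through the next lemma.

**Lemma 4.** *Let $P,P'\in\mathcal P(n,T,\mu)$ share an alphabet, and put $Q=(P+P')/2$. There is a predictor with $Q(m\ge j+2)\le(1-\mu/2)^j$ for all $j\ge0$.*

*Proof.* The predictor works in rounds. At the start, and after each mistake, it selects the most likely completion under $Q$ and follows it. After impossible prefixes it guesses arbitrarily.

By (1), each automaton has at most one exceptional state from which every string has probability below $\mu$. Acyclicity means that at most two prefixes of any string lead to an exceptional state of either automaton. At any other possible prefix, one automaton has posterior weight at least $1/2$, so some completion has conditional probability at least $\mu/2$.

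Thus, apart from at most two rounds, each round finishes the string without a mistake with conditional probability at least $\mu/2$. □

### 4.2. Recovering the distribution

We construct a polynomial whose value at 0 measures the clean difference between two sources, and whose values near 1 are controlled by their noisy difference.

The following *tree bound* is used twice. Suppose each letter has a nonnegative weight that may depend on the preceding letters, and that after every prefix these weights sum to at most $\Gamma$. Then the products of weights, summed over all words of length $L$, total at most $\Gamma^L$.

*Proof of Theorem 2.* Take $P,P'$ in the class with $d_{\rm TV}(P,P')>1/n$. For some length $L\le T$, the restriction $f$ of $P-P'$ to $\mathcal A^L$ has $\|f\|\ge n^{-2}$. Since $\|\tilde f\|\le\|\tilde P-\tilde P'\|$, Lemma 1 reduces the theorem to bounding $\ln(1/\|\tilde f\|)$ by the right side of (7).

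Put $J=\lceil10\mu^{-1}\ln n\rceil$ and $\gamma=\mu/(160B)$. Lemma 4 and $|f|\le2Q$ give

$$\sum_{m(u)\le J}|f(u)|\ge\frac1{2n^2},\qquad\sum_x|f(x)|\,e^{\mu(m(x)+1)/4}\le\frac{15}\mu. \tag{8}$$

*Step 1: suppressing distant strings.* Let $d$ be Hamming distance and $p(y\mid x)$ the channel probability. Two different input letters have output distributions at total variation $1-\epsilon$. Hence

$$\sum_y\sqrt{p(y\mid x)\,p(y\mid u)}\le\beta^{d(x,u)},\qquad\beta=\sqrt{\epsilon(2-\epsilon)}\le\epsilon^{1/5}. \tag{9}$$

Call $x$ *far from* $u$ if $d(x,u)\ge20B(m(x)+1)$. Let $E_u$ be the set of $y$ such that $d(y,u)\le4\epsilon T$ and $p(y\mid u)>p(y\mid x)$ for every $x$ far from $u$. Put $\tau_u(x)=p(E_u\mid x)$.

A word is determined by the positions and letters of its mistakes, so at most $n^{2j}$ words have $j$ mistakes. Also $\beta^{20B}\le n^{-4}$. Markov's inequality and a union bound using (9) yield

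$$\tau_u(u)\ge1-\frac14-\sum_{j\ge0}n^{2j}n^{-4(j+1)}\ge\frac12 .$$

If $x$ is far from $u$, then (9) gives $\tau_u(x)\le\beta^{d(x,u)}\le e^{-2\gamma d(x,u)}$. Otherwise $2\gamma d(x,u)\le\mu(m(x)+1)/4$. In both cases,

$$\tau_u(x)\le e^{\mu(m(x)+1)/4}\,e^{-2\gamma d(x,u)}. \tag{10}$$

*Step 2: the polynomial.* Let $h_{u,z}(x)=z^{d(x,u)}$ if $x$ agrees with $u$ at every position where the predictor errs on $u$. Let $h_{u,z}(x)=0$ otherwise. Define

$$F(z)=\sum_{m(u)\le J}\operatorname{sgn}f(u)\sum_xf(x)\,h_{u,z}(x)\,\tau_u(x).$$

At $z=0$ only $x=u$ contributes, so

$$F(0)\ge\frac1{4n^2}. \tag{11}$$

*Step 3: a bound on a large disc.* Put $s=1-e^{-\gamma}\ge\gamma/2$. For each fixed $x$,

$$\sum_us^{m(u)}\,h_{u,e^{-\gamma}}(x)\le1. \tag{12}$$

To see this, build $u$ letter by letter. If the guess from the prefix of $u$ equals $x_i$, only $u_i=x_i$ contributes, with weight 1. Otherwise the guessed letter, if there is one, has weight $e^{-\gamma}$, the letter $x_i$ has weight $s$, and all others have weight 0. The tree bound proves (12).

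For $|z|\le e^\gamma$, combine (10), (12) and (8), inserting $1\le s^{m(u)-J}$. This gives

$$|F(z)|\le\frac{15}\mu\,s^{-J}\le M:=\Big(\frac2\gamma\Big)^{J+1}. \tag{13}$$

*Step 4: a bound near 1.* Put $r=\gamma/(2+\lambda)$ and suppose $|z-1|\le r$. Let $\mathbf S=(1-\epsilon)\mathbf I+\epsilon\mathbf\Pi$ be the one-letter channel matrix, where $\mathbf\Pi$ averages over $\mathcal A$. In the maximum absolute row sum norm,

$$\|\mathbf S-\mathbf I\|_\infty\le2\epsilon,\qquad\|\mathbf S^{-1}-\mathbf I\|_\infty\le4\epsilon. \tag{14}$$

Multiplication by $h_{u,z}$ is a tensor product of diagonal matrices $\mathbf D_i$. Writing $\mathbf I_a$ for the projection onto letter $a$, we have $\mathbf D_i=\mathbf I_{u_i}$ at mistakes and $\mathbf D_i=z\mathbf I+(1-z)\mathbf I_{u_i}$ elsewhere. With $\mathbf K_i=\mathbf S^{-1}\mathbf D_i\mathbf S$,

$$F(z)=\sum_y\tilde f(y)\sum_{m(u)\le J}\operatorname{sgn}f(u)\sum_{y'\in E_u}\prod_{i=1}^L\mathbf K_i(y_i,y_i').$$

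Fix $y$ and put $t=1-2r$. Take absolute values and insert the factors $r^{m(u)-J}\ge1$ and $t^{d(y',u)-4\epsilon T}\ge1$. Extending the sums to all $u$ and $y'$ bounds the coefficient of $\tilde f(y)$ by $r^{-J}t^{-4\epsilon T}\sum_u\prod_i\kappa_i$. Here

$$\kappa_i=\sum_{a\in\mathcal A}|\mathbf K_i(y_i,a)|\,t^{\mathbf 1[a\ne u_i]}$$

at correctly guessed positions, and $\kappa_i$ is $r$ times this sum at mistakes.

At a mistake, $\kappa_i\le r|\mathbf S^{-1}(y_i,u_i)|$. Elsewhere, (14) gives $\|\mathbf K_i-\mathbf D_i\|_\infty\le6\epsilon r$. Summing over the choice of $u_i$ leaves two cases:

- If the guess is $y_i$, the total weight is at most $(1+6\epsilon r)+4\epsilon r$.
- Otherwise, it is at most $((1+r)t+6\epsilon r)+r(1+4\epsilon)$.

Since $(1+r)t+r\le1$, both totals are at most $1+10\epsilon r$. The tree bound, together with $t^{-1}\le e^{4r}$ and $\epsilon rT\le\gamma\ln n$, gives

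$$|F(z)|\le\|\tilde f\|\,r^{-J}e^{26\epsilon rT}\le n\,r^{-J}\|\tilde f\|. \tag{15}$$

*Step 5: interpolation.* Let $R=e^\gamma$. The map

$$\psi(v)=\frac{1+Rv}{1+v/R}$$

sends the unit disc onto the disc of radius $R$. It satisfies $\psi(-1/R)=0$, and $|\psi(v)-1|\le5\gamma|v|$ for $|v|\le1/2$. Thus (15) bounds $F\circ\psi$ on the circle of radius $\rho=1/(10+5\lambda)$, and (13) bounds it on the unit circle.

Apply Hadamard's three-circle theorem to the radii $\rho<1/R<1$. With $\omega=\gamma/\ln(1/\rho)$, inequality (11) gives

$$\frac1{4n^2}\le\big(n\,r^{-J}\|\tilde f\|\big)^\omega M^{1-\omega}.$$

Consequently,

$$\ln\frac1{\|\tilde f\|}\le\ln n+J\ln\frac1r+\frac{\ln(4n^2M)}\omega\le C\,\frac J\gamma\,\ln\frac2\gamma\,\ln(2+\lambda).$$

Substituting $J$ and $\gamma$ proves (7). □

**Corollary 1.** *Fix $0<\mu\le1/2$, and let $T\le n^{1/3}$ and $0<\epsilon\le1/2$ depend on $n$.*

1. *$N=n^{O(1)}$ if and only if $\epsilon T=O(\ln n)$.*
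2. *If $\epsilon\le n^{-a}$ for a fixed $a>0$ and $\lambda\to\infty$, then $N=n^{\Theta(\ln\lambda)}$.*

*Proof.* By (14), any two distributions on strings of length at most $T$ satisfy $\|P-P'\|\le e^{4\epsilon T}\|\tilde P-\tilde P'\|$. Lemma 1 then gives polynomial learning for bounded $\lambda$, without using (1). If $\lambda$ is unbounded, Theorem 1 excludes every polynomial bound. Part 2 follows from Theorems 1 and 2, since $B\le1+1/a$. □

For example, $T=\lfloor n^{1/3}\rfloor$ and $\epsilon=n^{-1/4}$ give $N=n^{\Theta(\log n)}$.

### 4.3. Next-symbol distinguishability

For comparison, we record what happens when separation is visible in the next symbol.

**Proposition 1.** *Replace (1) by the requirement that distinct states have next-symbol distributions at total variation at least $\mu$. For $\epsilon\le1/2$, learning then needs at most $n^{C(1+\epsilon/\mu^2)}$ strings.*

*Proof.* Pad strings with $\#$ to length $T+1$. At each time, estimate the current state from the last $\ell$ symbols. This can be done exactly if the window reaches the start or contains $\#$. Otherwise, choose the state most likely to emit the window and run it along the window.

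While two runs occupy distinct states, each step has Bhattacharyya coefficient at most $\sqrt{1-\mu^2}$. A union bound over competing starting states shows that the estimate is wrong with probability at most $\eta=n(1-\mu^2)^{\ell/2}$.

Let $\hat p_t,\hat p_t'$ be the next-symbol distributions of the estimated states for two sources $P,P'$. Let $\Delta$ be the largest total variation between their marginals on a window of at most $\ell+1$ symbols. Comparing the joint distributions of window and next symbol gives

$$\mathbb E_P\,d_{\rm TV}(\hat p_t,\hat p_t')\le2\eta+2\Delta.$$

Couple each of $P$ and $P'$, symbol by symbol, with the process generated by the $\hat p_t'$. This yields $d_{\rm TV}(P,P')\le(T+1)(4\eta+2\Delta)$.

Take $\ell=\lceil C\mu^{-2}\ln n\rceil$ so that $\eta\le1/(8n(T+1))$. Then $d_{\rm TV}(P,P')>1/n$ forces $\Delta\ge1/(4n(T+1))$. By (14), noise shrinks this window distance by a factor of at most $e^{4\epsilon(\ell+1)}$. Apply Lemma 1. □

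## 5. A practical example

Take the construction of Section 3 with the polynomial $(1-z)/2$, distinguishability $\mu=0.1$, and $J=20$ blocks. Each block contains either no 1 or a single 1 at a random position, and the stem length need not be stored. If all blocks are passed, one source reports the parity of the number of ones and the other reports its opposite.

Here $Z=95/81$, so about 4.1% of strings pass every block. Any such string identifies the source. Two hundred clean strings therefore decide the matter with probability above 0.999.

Under noise, only the term $i=1$ remains in (4), giving $\|\tilde\nu\|\le(2\epsilon\ell)^{-1/2}$. Choose $\epsilon\ell=50$. By the second bound in (6), deciding with error at most $1/3$ now takes more than $8\times10^{20}$ strings.

This occurs with blocks of length 250 at the rate $\epsilon=0.2$ used by Henter and Kleijn. It also occurs with blocks of length 50,000 at $\epsilon=0.001$, one hundredth of the distinguishability.

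It matters that the errors are unmarked. If letters were instead erased at rate 0.001, reading each erasure as 0 would restore more than 97% of strings exactly. With seven-bit names, no string contains more than 28 ones.

## 6. Related approaches

Theorem 2 of Henter and Kleijn (2013) is asymptotic and assumes that noise changes each relevant conditional distribution only slightly. Our results are consistent with it. They concern which per-symbol noise rates permit polynomial learning. Collet et al. (2008) give another positive result, recovering context trees under sufficiently small noise.

Kearns et al. (1994) embedded noisy parity in PDFA to obtain conditional computational hardness. Our product of signs borrows their use of parity, but our automata are distinguishable and our bound is statistical. Balle et al. (2013) proved lower bounds in terms of distinguishability for a class of algorithms working on clean data.

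The closest techniques come from population recovery. At a fixed noise rate, De et al. (2016), improving on Lovett and Zhang (2015), recover distributions on binary strings in time polynomial in the support size, length and inverse accuracy. Without a support bound, the sample complexity is exponential in $T^{1/3}$ (Polyanskiy et al., 2017; De et al., 2020). Those lower bounds also use symmetric distributions with nearly matching moments, but have no distinguishability constraint.

The filter in Step 1 and the conjugation in Step 4 adapt ideas of Lovett and Zhang and of De et al. (2016). The three-circle theorem was used for erasures by Moitra and Saks (2013).

The sparse results do not give Theorem 2 by truncation. Keeping the at most $n^{O(j)}$ strings with $j$ or fewer mistakes can leave a tail of order $e^{-O(\mu j)}$, far larger than the signal those results guarantee. The new ingredients are the predictor and the tree bounds, which control all target strings together and include this tail.

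Proposition 1 uses exponential synchronization, established by Travers and Crutchfield (2011). Wieczyński (2026) developed uniform versions and derived stable reconstruction from clean block distributions. The proposition combines that line of argument with inversion of the channel on short windows.

## 7. Conclusions

For acyclic automata with fixed distinguishability, $T\le n^{1/3}$ and $\epsilon\le1/2$, polynomial learning under substitutions is possible exactly when $\epsilon T=O(\log n)$. Separation of string distributions therefore does not enlarge the polynomially learnable range of noise rates. It does keep the sample complexity quasi-polynomial outside that range.

Our bounds do not match at constant noise rates. For fixed $\mu$ and $T=\lfloor n^{1/3}\rfloor$, they place $N$ between $n^{\Omega(\log n)}$ and $n^{O(\log^2n\log\log n)}$. Closing this gap remains open, as do an efficient implementation of Theorem 2 and its extension to cyclic automata.

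## Appendix A. Proof of Lemma 2

The bound $\ln Z\ge\mu$ always holds, because $Z\ge b$. If $\mu$ exceeds a small absolute constant, use $(1-z)/2$, for which $\ln Z\le2\ln b\le4\mu$. We may therefore assume that $k=\lfloor1/(16\mu)\rfloor$ is large. Define

$$G(z)=\prod_{i=1}^k\phi_i(z),\qquad\phi_i(z)=\frac{i(1-z)}{D_i(z)},\qquad D_i(z)=(i+1)-(i-1)z.$$

Then $G(-1)=1$, and $G$ is analytic on the closed disc of radius $R=\sqrt{1+1/k}$. On $|z|=R$, write $\delta=|1-z|<3$. Direct expansion gives

$$|D_i|^2=(i^2-1)\delta^2+4-\frac{2(i-1)}k\ge(i^2-1)\delta^2+2.$$

Thus $|D_i|\ge\max(1,i\delta/3)$. Use $|\phi_i|\le i\delta$ for $i\le4$, and $|\phi_i|^2\le i^2/(i^2-1)$ for the remaining factors. This shows that $|G|\le C\delta^4$.

The logarithmic derivatives $\chi_i=\phi_i'/\phi_i=-2/((1-z)D_i)$ satisfy

$$|\chi_i|\le\frac6{i\delta^2},\qquad|\chi_i'|\le\frac{24}{i\delta^3}.$$

Since $G''=G\big((\sum_i\chi_i)^2+\sum_i\chi_i'\big)$, we obtain $|G''|\le C\ln^2k$ on the circle.

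For a power series $A(z)=\sum_wA_wz^w$, put

$$\|A\|_*=\sum_w(w+1)|A_w|R^{w/2}.$$

This norm is submultiplicative. The first two coefficients of $G$ are bounded by a constant. For the others, apply Cauchy–Schwarz and Parseval's identity to $G''$ on $|z|=R$. This gives $\|G\|_*\le C\ln^2k$.

To obtain a polynomial, write $G=(1-z)^kH$. On the circle $|H|\le k!$, so $|H_w|\le k!\,R^{-w}$. Let $\hat G$ be $(1-z)^k$ times the truncation of $H$ at degree $k^3$. Since $\|1-z\|_*\le4$ and $R^{1/2}\ge e^{1/(8k)}$,

$$\|\hat G-G\|_*\le4^k\,k!\sum_{w>k^3}(w+1)e^{-w/(8k)}\le\frac12$$

for large $k$. Hence $\sum_w|\hat G_w|\ge|\hat G(-1)|\ge1/2$ and $\|\hat G\|_*\le C\ln^2k$.

Set $a_w=\hat G_w/\sum_v|\hat G_v|$. The resulting polynomial is divisible by $(1-z)^k$ and has degree at most $2k^3\le\mu^{-3}$. Finally, $b\le e^{2\mu}\le R^{1/2}$, so

$$\ln Z\le Z-1\le(b-1)\sum_w(w+1)|a_w|b^w\le C\mu\ln^2k.$$

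This proves the lemma. □
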